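# On the Complexity of Learning Convex Piecewise Linear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function class that is evaluated by a short program with real parameters has small VC-dimension, but it need not be learnable on-line with any finite number of mistakes. Auer, Long, Maass and Woeginger showed that this failure occurs for piecewise linear functions with three pieces, and that convexity restores learnability. Their mistake bounds are exponential in the dimension or in the number of pieces, and the number of pieces may itself be exponential in the running time of the program.

We prove that the convex piecewise linear functions computed by any program with $W$ real parameters and running time $t$ can be learned with $O(Wt)$ mistakes. No margin, norm bound or limit on precision is assumed. We also obtain $O(WU)$ mistakes for the convex functions computed by a ReLU network of any depth with $W$ weights and $U$ units, and $O(m^2n)$ mistakes for the optimal value of a linear program with $m$ unknown constraints on $n$ variables. All three bounds are optimal up to constant factors.

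We then determine exactly which piecewise linear combinations of linear functions are learnable, and exactly which sign-constrained ReLU architectures are learnable. The latter are, up to the sign of the output, the input convex ones.

Finally, we show that the optimal mistake bound for the maximum of $k\ge 2$ linear functions on $\mathbb R^d$ is $\Theta(kd\log k)$ for all $d\ge4$, and that for fixed $d$ this order is attained in polynomial time.

**Keywords:** On-line learning, mistake bounds, function learning, convexity, neural networks, linear programming

## 1. Introduction

We study how many mistakes are needed to predict the exact values of an unknown real-valued function. Our model is that of Auer, Long, Maass and Woeginger (1995), hereafter ALMW, with the discrete loss. A target $T$ is chosen from a known class $\mathcal F$ of functions from $X$ to $\mathbb R$. In every round the learner names an arbitrary function $h$, and if $h\neq T$ it is shown a counterexample $\langle x,T(x)\rangle$ with $h(x)\ne T(x)$. The least worst-case number of counterexamples for a deterministic learner is $\text{LC-ARB}(\mathcal F)$, and we call $\mathcal F$ *learnable* if it is finite. This number is also the optimal mistake bound in the sense of Littlestone (1988). It is now usually called the multiclass Littlestone dimension (Daniely, Sabato, Ben-David and Shalev-Shwartz, 2015).

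For learning from random examples there is a general reason why parametrized classes are learnable. Goldberg and Jerrum (1995) showed that a concept class evaluated in $t$ arithmetic steps from $W$ real parameters has VC-dimension $O(Wt)$. The on-line analogue is false. Write $s_+=\max\{s,0\}$. The ramps
$$g_{a,b}(s)=\frac{(s-a)_+-(s-b)_+}{b-a},\qquad 0<a<b<1, \tag{1.1}$$
are not learnable on $[0,1]$, because an adversary can bisect forever the interval that hides the slope (ALMW, Example 1).

ALMW discovered that convexity removes this obstacle. For the class $\mathcal L(d)_k^{\max}$ of maxima of $k$ linear functions on $\mathbb R^d$ they proved the upper bounds $O(k^d)$ and $(d+2)^k$. We know of no better published bounds. Moreover, the convex functions met in applications are rarely given as lists of pieces. They are computed by networks, dynamic programs or linear programs, and they have exponentially many pieces. For them even a bound linear in $k$ would be exponential.

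Later work has mostly confirmed the negative side. Geneson, Li and Tang (2025) learn single ReLU units and show that networks with a hidden layer are not learnable. Doron-Arad, Mehalel and Mossel (2026) show that two hidden units with bounded weights already suffice for this. Their positive results concern the squared loss under norm bounds, and those of Daniely, Mehalel and Mossel (2025) concern sign activations with a margin. Jabbari, Rogers, Roth and Wu (2016) predict solutions of an unknown linear program with a changing constraint, and prove that bounded precision is necessary in that setting.

Our main result is that **for convex piecewise linear functions the Goldberg–Jerrum bound $O(Wt)$ holds for the number of on-line mistakes** (Theorem 3).

In Section 2, we give the learning algorithm, a weighted vote among algebraic varieties in parameter space. Voting with experts that split on hidden information is due to Auer and Long (1999), building on Littlestone and Warmuth (1994). Related bounds for Boolean combinations of concept classes appear in (Ghazi, Golowich, Kumar and Manurangsi, 2021). Measuring progress by dimension and degree is classical (Heintz, 1983), and zero sets of polynomial families are known to be learnable (Chase and Freitag, 2019). These results do not apply directly here. The graph of a maximum is defined with inequalities, and maxima of functions from a learnable class need not be learnable (ALMW, Section 5).

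In Section 3, we prove the main theorem, the bounds for networks and linear programs, and matching lower bounds.

In Section 4, we characterize the learnable piecewise linear combinations of linear functions and the learnable sign-constrained ReLU architectures.

In Section 5, we return to $\mathcal L(d)_k^{\max}$, determine its learning complexity up to a constant factor for $d\ge4$, and give a polynomial time algorithm for fixed $d$. This is the only place where we bound the running time of the learner.

Throughout, *linear* means affine, and logarithms have base 2. A function on $\mathbb R^d$ is *piecewise linear with $N$ pieces* if $\mathbb R^d$ is a union of $N$ convex sets on each of which it is linear. All constants in $O$, $\Omega$ and $\Theta$ are absolute unless a parameter is said to be fixed.

## 2. Learning with Algebraic Varieties

The parameters that are consistent with past counterexamples satisfy equations and inequalities. Inequalities can be refined forever, as the ramps show. Our algorithm therefore keeps only equations. The following definition says when this is enough.

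**Definition.** A *family with $W$ parameters* is a collection of functions $f_\theta:X\to\mathbb R$ indexed by an arbitrary set $\Theta\subseteq\mathbb R^W$. For $D\geq 1$, the family is *$D$-resolvable* if for every irreducible variety $V\subseteq\mathbb C^W$ and every $x\in X$ there is a value $h_V(x)$ with the following property. For each $y\ne h_V(x)$, some polynomial $Q$ of degree at most $D$ vanishes on
$$\{\theta\in V\cap\Theta: f_\theta(x)=y\}$$
but does not vanish identically on $V$.

If the displayed set is empty, $Q=1$ will do.

**THEOREM 1** *If $\mathcal F$ is contained in the union of $K$ families with $W$ parameters, each of which is $D$-resolvable, then*
$$\text{LC-ARB}(\mathcal F)\le 2.41\,\big(W\log(2D)+\log K\big).$$

We use two standard facts about an irreducible variety $V\subseteq\mathbb C^W$. First, a product of polynomials vanishes identically on $V$ only if one of its factors does. Second, suppose that $Q$ has degree at most $D$ and does not vanish identically on $V$. Then the irreducible components $V_i$ of $V\cap\{Q=0\}$, if there are any, satisfy
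$$\dim V_i=\dim V-1,\qquad \sum_i\deg V_i\le D\deg V. \tag{2.1}$$
This is Bézout's inequality (Hartshorne, 1977, Section I.7; Heintz, 1983). Degrees are positive integers, and $\deg\mathbb C^W=1$.

**Proof of Theorem 1:** The algorithm keeps a finite list of *experts* $(j,V)$, where $j$ is one of the $K$ families and $V$ is an irreducible variety. The expert predicts with the function $h_V$ of family $j$, and its weight is $(2D)^{\dim V}\deg V$. The initial list consists of the $K$ experts $(j,\mathbb C^W)$.

The hypothesis assigns to each $x$ a value whose supporters have the largest total weight. After a counterexample $\langle x,y\rangle$, each expert $(j,V)$ with $h_V(x)\ne y$ is replaced by the experts $(j,V_i)$. Here the $V_i$ are the components of $V\cap\{Q=0\}$ for the polynomial $Q$ from the definition.

By (2.1), the successors of an expert together have at most half of its weight. The experts that predicted $y$ hold at most half of the total weight, since $y$ did not win the vote. Each counterexample therefore multiplies the total weight by at most $3/4$.

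Suppose the target is the function $f_\theta$ of family $j$. By induction, the list always contains an expert $(j,V)$ with $\theta\in V$, and this expert has weight at least 1. After $M$ counterexamples we thus have $1\le(3/4)^MK(2D)^W$. The claim follows from $1/\log(4/3)<2.41$. ■

Maxima are resolvable for the following reason. A candidate value that is shared by all parameters in $V\cap\Theta$ is a lower bound for the true value. So the largest shared candidate is either correct or too low, and in the second case the true value supplies a new equation.

**THEOREM 2** *Let $(f_\theta)_{\theta\in\Theta}$ be a family, let $\Sigma$ be a finite set, and let $\Delta\geq1$. Suppose that for all $\sigma\in\Sigma$, $x\in X$ and $y\in\mathbb R$ we are given a polynomial $P_{\sigma,x,y}$ in $\theta$ of degree at most $\Delta$. Suppose that for all $\theta\in\Theta$ and $x\in X$ the set*
$$\{y: P_{\sigma,x,y}(\theta)=0\text{ for some }\sigma\in\Sigma\}$$
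*is finite and has maximum $f_\theta(x)$. Then the family is $|\Sigma|\Delta$-resolvable.*

**Proof:** Fix $V$ and $x$. We may assume $V\cap\Theta\neq\emptyset$. Call $y$ *certified* if some $P_{\sigma,x,y}$ vanishes identically on $V$. There are finitely many certified values, and each is at most $f_\theta(x)$ for every $\theta\in V\cap\Theta$. Let $h_V(x)$ be the largest certified value, or 0 if there is none.

Let $y\ne h_V(x)$, and suppose that $f_\theta(x)=y$ for some $\theta\in V\cap\Theta$. Then no certified value exceeds $y$. Hence $y$ is not certified, for otherwise it would equal $h_V(x)$. So $Q=\prod_\sigma P_{\sigma,x,y}$ does not vanish identically on $V$. It does vanish at every $\theta\in\Theta$ with $f_\theta(x)=y$. ■

**Remark.** Theorem 2 assumes nothing about the dependence on $x$. With Theorem 1 it gives $O(kp\log 2k)$ mistakes for the maximum of $k$ functions from any $p$-dimensional vector space, such as a space of multivariate polynomials. Taking $P$ to be a characteristic polynomial, it gives $O(dn^2\log 2n)$ mistakes for the largest eigenvalue of $A_0+x_1A_1+\dots+x_dA_d$, where the $A_i$ are unknown symmetric $n\times n$ matrices.

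## 3. Learning Convex Functions with Many Pieces

**Definition.** A *program* with $W$ parameters and running time $t$ is a tree of depth at most $t$ that operates on $(x,\theta)\in\mathbb R^d\times\mathbb R^W$. An *operand* is a coordinate of $x$ or $\theta$, a real constant, or a value computed at an ancestor. A computation node applies one of $+,-,\times,/$ to two operands and has one child. A test node branches three ways on the sign of an operand. A leaf outputs an operand, which is the value $f_\theta(x)$.

We call $\theta$ *admissible* if no $x\in\mathbb R^d$ causes a division by zero and $f_\theta$ is convex and piecewise linear.

Convexity is only a promise about the target. It need not be visible in the program, and intermediate results may be neither convex nor piecewise linear.

**THEOREM 3** *For every program with $W\geq1$ parameters and running time $t\geq1$,*
$$\text{LC-ARB}(\{f_\theta:\theta\text{ is admissible}\})=O(Wt).$$

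### 3.1. Proof of the upper bound

We will write $f_\theta$ as a maximum over certain leaves of the program. The set of these leaves depends on $\theta$, and there are doubly exponentially many sets of leaves. The main task is to show that only $2^{O(Wt)}$ of them occur.

**LEMMA 1** *Let $f:\mathbb R^d\to\mathbb R$ be convex, and let finitely many semialgebraic sets $R_\sigma$ cover $\mathbb R^d$. Let $\Sigma$ index those with nonempty interior. If $f$ equals a linear function $\ell_\sigma$ on $R_\sigma$ for each $\sigma\in\Sigma$, then $f=\max_{\sigma\in\Sigma}\ell_\sigma$.*

**Proof:** A convex function that equals $\ell_\sigma$ on a nonempty open set is at least $\ell_\sigma$ everywhere. A semialgebraic set with empty interior is nowhere dense. Hence $f=\max_{\sigma\in\Sigma}\ell_\sigma$ on a dense set, and both sides are continuous. ■

The next lemma is an instance of the critical point method (see Basu, Pollack and Roy, 2006). We include a proof because we need the exact form of the exponent. It uses the theorem of Milnor (1964) that the zero set in $\mathbb R^p$ of a polynomial of degree at most $\Delta$ has at most $\Delta(2\Delta-1)^{p-1}$ connected components.

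**LEMMA 2** *Let $G_1,\dots,G_s$ be nonnegative polynomials of degree at most 6 in $(z,\theta)\in\mathbb R^n\times\mathbb R^W$, where $n\geq1$. As $\theta$ varies, the set*
$$J(\theta)=\{j: G_j(z,\theta)=0\text{ for some }z\}$$
*takes at most $(2^ns)^{O(W)}$ values.*

**Proof:** Choose a finite set $\Theta_0$ on which each value of $J$ is taken exactly once. Choose a zero $z$ for each $\theta\in\Theta_0$ and $j\in J(\theta)$, and let $R$ exceed the norms of all these zeros. Introduce a variable $z_0$ and add $(z_0^2+\dots+z_n^2-R^2)^2$ to every $G_j$. Now $G_j(\cdot,\theta)$ attains its minimum. For $\theta\in\Theta_0$ the minimum is 0 if $j\in J(\theta)$, and otherwise it is at least $2\gamma$ for some fixed $\gamma>0$.

Take $0<\varepsilon<\gamma/R^8$ and put
$$H_j=G_j+\varepsilon\sum_{i=0}^nz_i^8,\qquad \mu_j(\theta)=\min_zH_j(z,\theta).$$
The minimizers stay bounded when $\theta$ does, so $\mu_j$ is continuous. For $\theta\in\Theta_0$ we have $\mu_j(\theta)<\gamma$ if $j\in J(\theta)$, and $\mu_j(\theta)\ge2\gamma$ otherwise.

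At a minimizer we have $z_i^7=-(8\varepsilon)^{-1}\partial G_j/\partial z_i$ for all $i$, and the right side has total degree at most 5. Substituting these relations lowers total degrees. By repeated substitution we obtain, for $\alpha\in\{0,\dots,6\}^{n+1}$, equations
$$H_jz^\alpha=\sum_{\beta\in\{0,\dots,6\}^{n+1}}M_j(\theta)_{\alpha\beta}\,z^\beta$$
that hold at every minimizer. The entries of the matrix $M_j(\theta)$ are polynomials of degree at most $6n+14$. The vector $(z^\alpha)_\alpha$ has an entry equal to 1, so $\mu_j(\theta)$ is an eigenvalue of $M_j(\theta)$.

Choose $\eta\in(\gamma,2\gamma)$ that is not an eigenvalue of any $M_j(\theta)$ with $\theta\in\Theta_0$. The polynomial $\chi(\theta)=\prod_j\det(M_j(\theta)-\eta I)$ has degree at most $s7^{n+1}(6n+14)$ and has no zero in $\Theta_0$. On a connected component of $\{\chi\ne0\}$, no $\mu_j$ takes the value $\eta$. Distinct points of $\Theta_0$ therefore lie in distinct components. Milnor's theorem, applied to $u\chi(\theta)-1$ on $\mathbb R^{W+1}$, gives the bound. ■

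**Proof of Theorem 3:** Apply the usual rules for fractions without cancelling. This represents each operand as $A/B$, where $A$ and $B$ are polynomials in $(x,\theta)$ of degree at most $2^t$. Whenever the computation nodes on the path to the operand involve no division by zero, $B$ is nonzero and the operand equals $A/B$. Let $A_\lambda/B_\lambda$ represent the output at leaf $\lambda$.

For admissible $\theta$, let $R_\lambda(\theta)$ be the semialgebraic set of inputs that reach $\lambda$. Let $\Sigma(\theta)$ be the set of leaves for which $R_\lambda(\theta)$ has nonempty interior.

*Step 1: $f_\theta$ is a maximum over $\Sigma(\theta)$.* Let $\lambda\in\Sigma(\theta)$. Since $f_\theta$ is piecewise linear, it equals a linear function $\ell_\lambda$ on some nonempty open subset of $R_\lambda(\theta)$. Hence, as polynomials in $x$,
$$A_\lambda(\cdot,\theta)=\ell_\lambda\,B_\lambda(\cdot,\theta),\qquad B_\lambda(\cdot,\theta)\not\equiv0. \tag{3.1}$$
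It follows that $f_\theta=\ell_\lambda$ on all of $R_\lambda(\theta)$. By Lemma 1, $f_\theta=\max_{\lambda\in\Sigma(\theta)}\ell_\lambda$.

*Step 2: equations for the pieces.* We need to express $y=\ell_\lambda(x)$ also at points where $B_\lambda$ vanishes. Write $A^\pm=A_\lambda(x\pm z,\theta)$ and $B^\pm=B_\lambda(x\pm z,\theta)$, and put
$$P_{\lambda,x,y}(\theta)=\int_{[0,1]^d}\big(2yB^+B^--A^+B^--A^-B^+\big)^2\,dz.$$
This is a polynomial in $\theta$ of degree at most $2^{t+2}$. Let $\theta$ be admissible and $\lambda\in\Sigma(\theta)$. From (3.1) and $\ell_\lambda(x+z)+\ell_\lambda(x-z)=2\ell_\lambda(x)$ we get
$$P_{\lambda,x,y}(\theta)=4\,(y-\ell_\lambda(x))^2\int_{[0,1]^d}(B^+B^-)^2\,dz.$$
The last integral is positive, so $P_{\lambda,x,y}(\theta)=0$ exactly when $y=\ell_\lambda(x)$. There are at most $3^t$ leaves. By Theorem 2, the admissible $\theta$ with a given value of $\Sigma(\theta)$ form a $3^t2^{t+2}$-resolvable family.

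*Step 3: counting the sets $\Sigma(\theta)$.* For a leaf $\lambda$, let $E_\lambda(\theta)$ be the statement that some $x$ reaches $\lambda$. For a test node $\nu$, consider the computation nodes on the path to $\nu$, with the tests ignored. Let $E_\nu(\theta)$ be the statement that for some $x$ these nodes involve no division by zero and the operand tested at $\nu$ is nonzero.

We claim that $\lambda\in\Sigma(\theta)$ if and only if $E_\lambda(\theta)$ holds and $E_\nu(\theta)$ fails at every test $\nu$ where the path to $\lambda$ takes the zero branch. If $R_\lambda(\theta)$ has an interior point, then the numerator tested at such a $\nu$ vanishes on an open set, hence identically, and $E_\nu(\theta)$ fails. Conversely, suppose that $x$ reaches $\lambda$ and that all these $E_\nu(\theta)$ fail. Near $x$, the divisors on the path stay nonzero, the nonzero signs persist, and the operands tested as zero stay zero. So $x$ is an interior point of $R_\lambda(\theta)$.

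Each of these at most $3^{t+1}$ statements says that a system of equations of degree at most 3 has a real solution. The unknowns are the at most $2t$ coordinates of $x$ used by the internal nodes of the path, the computed values, and one auxiliary variable $u$ for each division or test. A division $z=z'/z''$ is written as $zz''=z'$ and $uz''=1$. The conditions $z>0$, $z<0$ and $z\ne0$ are written as $zu^2=1$, $zu^2=-1$ and $zu=1$. Summing squares gives a nonnegative polynomial of degree at most 6 in $\theta$ and at most $4t$ unknowns. By Lemma 2, $\Sigma(\theta)$ takes $K=2^{O(Wt)}$ values.

Theorem 1 now gives the bound $2.41\,(W\log(3^t2^{t+3})+\log K)=O(Wt)$. ■

The ramps (1.1) show that convexity cannot be dropped from Theorem 3. Piecewise linearity cannot be dropped either.

**EXAMPLE 1** *Let $\psi(x)$ equal $x^2$ for $x\le1$, $7x-6$ for $1\le x\le2$, and $2x^2$ for $x\ge2$. The functions $\theta^2\psi(x/\theta)$ with $\theta>0$ are convex and are computed in constant time. For $x=2^i$ and $\theta=2^j$ with integers $i,j$, the value is $x^2$ if $i\le j$ and $2x^2$ otherwise. Binary search on $j$ forces arbitrarily many mistakes.*

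### 3.2. Networks and linear programs

We use the fact that $s$ polynomials of degree at most $\Delta$ on $\mathbb R^W$ take at most $(2s\Delta)^{O(W)}$ sign vectors in $\{-,0,+\}^s$ (Warren, 1968; Pollack and Roy, 1993).

A *ReLU architecture* is a directed acyclic graph with $d$ inputs, $U\geq1$ hidden units and one output unit. The *net input* of a unit is its bias plus a weighted sum of the values of its predecessors. A hidden unit with net input $a$ has value $a_+$, and the output unit returns its net input. Let $W$ be the number of weights and biases. For the convex functions of an architecture, Theorem 3 gives $O(W^2)$ mistakes. This can be sharpened.

**THEOREM 4** *The convex functions computed by a ReLU architecture can be learned with $O(WU)$ mistakes.*

**Proof:** For $\sigma\in\{0,1\}^U$, let each hidden unit $u$ multiply its net input by $\sigma_u$ instead of taking the positive part. The net inputs $a_{\sigma,u}$ and the output $\ell_\sigma$ then become linear in $x$. Their coefficients are polynomials of degree at most $U+1$ in the vector $\theta$ of weights and biases. The polyhedra
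$$R_\sigma=\{x:(2\sigma_u-1)\,a_{\sigma,u}(x)\ge0\text{ for all }u\}$$
cover $\mathbb R^d$, and the original network computes $\ell_\sigma$ on $R_\sigma$. Let $\Sigma(\theta)$ index those with nonempty interior. If $f_\theta$ is convex, then $f_\theta=\max_{\sigma\in\Sigma(\theta)}\ell_\sigma$ by Lemma 1. Theorem 2 with $P_{\sigma,x,y}=y-\ell_\sigma(x)$ shows that the convex $f_\theta$ with a given $\Sigma(\theta)$ form a $2^U(U+1)$-resolvable family.

It remains to count the sets $\Sigma(\theta)$. Fix $\sigma$. Let $v_u\in\mathbb R^{d+1}$ be the coefficient vector of $(2\sigma_u-1)a_{\sigma,u}$, and let $v_0$ be that of the constant function 1. Then $R_\sigma$ has an interior point exactly when some vector has a positive inner product with all nonzero members of $v_0,\dots,v_U$. By Gordan's theorem of the alternative, this fails exactly when some minimal dependent set of nonzero $v_u$ has a linear dependence with positive coefficients.

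The signs of the minors of the Gram matrix of $v_0,\dots,v_U$ decide this. The principal minors tell which vectors are zero and which sets are dependent. The dependence of a minimal dependent set is given by a nonzero column of the adjugate of its Gram matrix. Over all $\sigma$ there are at most $2^U4^{U+1}$ minors, each of degree at most $2(U+1)^2$ in $\theta$. So $\Sigma(\theta)$ takes $2^{O(WU)}$ values, and Theorem 1 applies. ■

For $d\le n$, let $\mathcal{LP}(m,n,d)$ consist of the functions
$$f_{A,b}(x)=\max\{x_1z_1+\dots+x_dz_d:\ z\in\mathbb R^n,\ Az\le b\},$$
where $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and the feasible region is nonempty and bounded (so $n<m$). The learner sees objectives and optimal values, but neither the constraints nor the optimal solutions. The next proof does not require a strongly polynomial algorithm for linear programming.

**THEOREM 5** $\text{LC-ARB}(\mathcal{LP}(m,n,d))=O(m^2n)$.

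**Proof:** Put $\theta=(A,b)$, so that $W=m(n+1)$. For a set $S$ of $n$ rows, let $\delta_S=\det A_S$ and $w_S=\operatorname{adj}(A_S)\,b_S$. Let $\Sigma(\theta)$ consist of those $S$ for which $\delta_S\neq0$ and $w_S/\delta_S$ is feasible. This set is determined by the signs of the $\delta_S$ and of the coordinates of $\delta_Sb-Aw_S$. These are at most $(m+1)2^m$ polynomials of degree at most $n+1$, so $\Sigma(\theta)$ takes $2^{O(Wm)}$ values.

The optimum is attained at a vertex. Hence for each value of $\Sigma(\theta)$, Theorem 2 applies with
$$P_{S,x,y}=y\,\delta_S-\sum_{i\le d}x_i(w_S)_i$$
and yields an $n2^m$-resolvable family. Theorem 1 gives $O(Wm)$ mistakes. ■

### 3.3. Lower bounds

One might expect each real parameter to cost about one mistake, as it does for linear functions. The next lemma shows that the adversary can also charge for the identity of the active piece, each time that the dimension drops.

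**LEMMA 3** *For the functions $g_\theta(u)=\sum_{i=1}^U(u_i+\theta_i)_+$ with $u,\theta\in\mathbb R^U$, an adversary can force $U(U-1)/2$ mistakes.*

**Proof:** The adversary maintains a nonempty set $C$ of consistent parameters that is relatively open in an affine subspace $L$ of dimension $r$. Initially $C=L=\mathbb R^U$. We show how to force $r-1$ mistakes while lowering $r$ by one.

Renumber the coordinates so that $\theta_1,\dots,\theta_r$ form a coordinate system on $L$. Fix $\theta^0\in C$ and put $\tau_i=\theta_i-\theta_i^0$. Choose $\delta>0$ so that $C$ contains the bounded set of all points of $L$ with $|\tau_i|\le2r\delta$ for $i\le r$. Set $u_i=-\theta_i^0$ for $i\le r$. For $i>r$, choose $u_i$ so that $u_i+\theta_i<0$ on this bounded set.

For $\beta\in\{0,1\}^{r-1}$, let $C_\beta\subseteq C$ consist of the points of $L$ with
$$\delta<(2\beta_i-1)\tau_i<2\delta\quad(i<r),\qquad \tau_r=2r\delta-\sum_{i<r}\beta_i\tau_i.$$
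This set is nonempty and relatively open in an affine subspace of dimension $r-1$. On it we have $0<\tau_r\le 2r\delta$, and for $i<r$,
$$g_\theta(u+\delta e_i)=(2r+\beta_i)\,\delta.$$
The adversary presents the points $u+\delta e_i$ in turn, choosing each $\beta_i$ to contradict the current hypothesis. It then continues with $C_\beta$. Summing over $r=U,\dots,2$ gives the claim. ■

**THEOREM 6** *The bounds of Theorems 3, 4 and 5 are optimal up to constant factors in the following ranges.*

*(i) There is a constant $c$ such that for all $t\ge c\log 2W$, the admissible functions of some program require $\Omega(Wt)$ mistakes.*

*(ii) For $U\ge2$ and $d\ge2U$, the architecture with one fully connected hidden layer requires $\Omega(WU)$ mistakes, even if all output weights equal 1.*

*(iii) For $U\geq2$, the class $\mathcal{LP}(6U,3U,2U)$ requires $\Omega(U^3)$ mistakes.*

**Proof:** (i) Let each parameter be a number with $s$ binary digits, and let $\beta_1,\dots,\beta_{Ws}$ be all these digits. Put $\beta_0=0$. Interpolate the points $(j,\,j^2+\beta_j/2)$, $0\le j\le Ws$, linearly, and extend the two outer pieces. The resulting function is convex. A program can locate $x$ by binary search and extract the two digits that it needs in $O(s+\log W)$ steps. The adversary forces one mistake for each digit.

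(ii) Write the input as $(u,v)\in\mathbb R^U\times\mathbb R^{d-U}$ and consider the functions $\sum_i(u_i+w_i\cdot v)_+$. Fixing $v$ to be each unit vector in turn gives $d-U$ independent copies of the class in Lemma 3. This forces $(d-U)U(U-1)/2$ mistakes, and $W=U(d+2)+1$.

(iii) Take $d=2U$ in (ii). The functions used there have the form
$$\sum_{i=1}^U(a_i\cdot x)_+=\max\Big\{x\cdot z:\ z=\sum_is_ia_i,\ 0\le s_i\le1\Big\}.$$
This linear program has $3U$ variables and can be written with $6U$ inequalities. ■

## 4. Characterizing Learnable Piecewise Linear Classes

### 4.1. Combinations of linear functions

We now ask which operations can take the place of the maximum. The answer is that a ramp-like shape is the only obstruction.

**Definition.** A function $\varphi:\mathbb R^k\to\mathbb R$ has a *step* if some line contains two segments of positive length on which $\varphi$ is constant, with two different values. The class $\mathcal L(d)^\varphi$ consists of the functions $\varphi(\ell_1(x),\dots,\ell_k(x))$ with $\ell_1,\dots,\ell_k$ linear on $\mathbb R^d$.

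Convex and concave functions have no steps. The median of three numbers has one.

**THEOREM 7** *Let $\varphi$ be piecewise linear with $N$ pieces, not necessarily continuous.*

*(i) If $\varphi$ has a step, then $\mathcal L(d)^\varphi$ is not learnable for any $d\ge2$.*

*(ii) If $\varphi$ has no step, then $\text{LC-ARB}(\mathcal L(d)^\varphi)\le2.41\,k(d+1)\log 2N$. More generally, let $p(x,\theta)\in\mathbb R^k$ be polynomial in $\theta\in\mathbb R^W$ of degree at most $\Delta\geq1$ for each $x$. Then the functions $\varphi(p(\cdot,\theta))$ can be learned with $2.41\,W\log(2N\Delta)$ mistakes.*

**Proof:** (i) Suppose that $\varphi(q+sv)$ takes two different constant values for $s$ in the nondegenerate closed intervals $I_0$ and $I_1$. Consider the targets $\varphi(q+(\theta x_1+x_2)v)$ with $\theta\in\mathbb R$. The adversary maintains a nondegenerate closed interval of consistent $\theta$. It picks $x$ so that $\theta\mapsto\theta x_1+x_2$ maps this interval onto the convex hull of $I_0\cup I_1$. It answers with the value on an $I_j$ that contradicts the hypothesis, and continues with the preimage of $I_j$. This never ends.

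(ii) By Theorem 1 it suffices to show that the family is $N\Delta$-resolvable. Fix $x$ and an irreducible variety $V$, which we may assume to have a real point. Let $L\subseteq\mathbb R^k$ be the affine hull of $\{p(x,\theta):\theta\in V\cap\mathbb R^W\}$. Call $y$ *heavy* if $\varphi=y$ on a nonempty relatively open subset of $L$. There is at most one heavy value, since a line through points of two such subsets would carry a step. Let $h_V(x)$ be the heavy value, or 0 if there is none.

Let $y\ne h_V(x)$, so that $y$ is not heavy. For each piece $C_j$ of $\varphi$, the set $C_j\cap L\cap\varphi^{-1}(y)$ is convex and has empty interior relative to $L$. It therefore lies in the zero set of a linear function $\lambda_j$ that is not identically zero on $L$ (take $\lambda_j=1$ if the set is empty). By the definition of $L$, the polynomial $\lambda_j(p(x,\cdot))$ does not vanish identically on $V$. The product of these $N$ polynomials is the required $Q$. ■

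As soon as sums are allowed, convexity or concavity becomes necessary.

**COROLLARY 1** *Let $\varphi$ be continuous and piecewise linear, and let $d\ge2$. The class of functions $f+f'+\ell$, with $f,f'\in\mathcal L(d)^\varphi$ and $\ell$ linear, is learnable if and only if $\varphi$ is convex or concave.*

**Proof:** Apply Theorem 7 to $\Phi(u,u',w)=\varphi(u)+\varphi(u')+w$. If $\varphi$ is convex or concave, then so is $\Phi$, and $\Phi$ has no step.

Otherwise the slope of $\varphi$ jumps up at some point of some line, and jumps down at some point of some line. After scaling the directions, we obtain $q,v,q',v'$ and $\rho>0$ such that $\varphi(q+sv)-s_+$ and $\varphi(q'+sv')+s_+$ are linear in $s$ for $|s|\le2\rho$. On $[-\rho,2\rho]$, the function $\varphi(q+sv)+\varphi(q'+(s-\rho)v')$ then differs from $s_+-(s-\rho)_+$ by a linear function. Cancelling that function with $w$ exhibits a step of $\Phi$. ■

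### 4.2. Architectures with sign constraints

Consider a ReLU architecture in which every hidden unit lies on a path from an input to the output. A *sign constraint* assigns to each edge that leaves a hidden unit one of the ranges $\mathbb R$, $[0,\infty)$ or $(-\infty,0]$. Biases and weights on edges that leave inputs are unrestricted.

**THEOREM 8** *The functions computed by a sign-constrained architecture form a learnable class if and only if*

*(a) every edge between hidden units has range $[0,\infty)$, and*

*(b) no two distinct edges from hidden units to the output admit weights of opposite signs.*

*In that case $O(WU)$ mistakes suffice.*

Up to the sign of the output, (a) and (b) describe the input convex networks of Amos, Xu and Kolter (2017).

**Proof:** Under (a), every hidden unit computes a convex function, by induction. Under (b), the output is then convex or concave. The learner runs the algorithm of Theorem 4 for $T$. If its mistake bound is exceeded, the learner runs it for $-T$.

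For the converse, set all inputs to $s\in[0,1]$. It suffices to realize $c\pm g_{a,b}(s)$ for all $0<a<b<1$, with $c$ and the sign independent of $a$ and $b$.

Suppose that an edge $u\to v$ between hidden units admits negative weights. Choose a path from an input through this edge to the output, and set all weights off the path to 0. Give the other edges of the path admissible weights $\pm1$. Give the other hidden units of the path biases so large that their net inputs stay positive. Choose the sign of the first edge and the bias of $u$ so that $u$ has value $(s-a)_+$. With weight $-1/(b-a)$ on $u\to v$ and bias 1, unit $v$ has value $1-g_{a,b}(s)$. The output has the required form.

Now suppose that (a) holds and that the output edges of $u\ne v$ admit opposite signs. Select one incoming edge for each hidden unit and give it weight 1. Set all other weights and all biases to 0, so that every hidden unit has value $s$. Name $u$ and $v$ so that $v$ does not precede $u$ along selected edges. Give $u$ the bias $-a$. Give $v$ the bias $a-b$ if $u$ precedes $v$ along selected edges, and the bias $-b$ otherwise. Their values are now $(s-a)_+$ and $(s-b)_+$. Output weights of size $1/(b-a)$ and opposite signs give $\pm g_{a,b}(s)$. ■

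## 5. The Maximum of $k$ Linear Functions

### 5.1. The optimal number of mistakes

For $d=1$ the optimal mistake bound is $3k-1$ (ALMW, Theorem 13). In higher dimensions the growth in $k$ is not linear.

**THEOREM 9** *For all $k,d\geq1$,*
$$\text{LC-ARB}(\mathcal L(d)_k^{\max})\le2.41\,k(d+1)\log 2k.$$
*For $k\ge2$ and $d\ge4$, $\text{LC-ARB}(\mathcal L(d)_k^{\max})=\Theta(kd\log k)$.*

The lower bound embeds unions of lines in the plane. That $k$-fold unions can gain a factor $\log k$ in VC-dimension is due to Eisenstat and Angluin (2007) and Eisenstat (2009). We claim no novelty for the following lemma, and prove it in the form that we need.

**LEMMA 4** *Let $r\ge2^{12}$, $q=\lfloor\frac12\log r\rfloor$ and $\Gamma=\{0,\dots,q-1\}\times\{1,\dots,4r\}$. Unions of $r$ lines $\{(i,j): j=ai+b\}$ with integers $a,b$ shatter a subset of $\Gamma$ with at least $qr/16$ points.*

**Proof:** Use the $2^{q+1}r$ lines with $1\le a\le2^q$ and $1\le b\le2r$. Since $q2^q\le r$, each has $q$ points in $\Gamma$, and we identify it with these points. Draw $r$ lines independently and uniformly, and let $S$ be their union.

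A random line contains a given point with probability at most $1/(2r)$. A line that was not drawn lies in $S$ only if its $q$ points lie on $q$ different drawn lines. This has probability at most $r^q(2r)^{-q}=2^{-q}$. The expected number of lines in $S$ is therefore at most $r+2r$.

By Markov's inequality, at least half of all draws give a set $S$ that contains at most $6r$ lines. Each such set arises from at most $(6r)^r$ draws. The number of different unions is thus at least
$$\tfrac12(2^q/3)^r\ge2^{(q-3)r}\ge2^{qr/2}=2^{|\Gamma|/8}.$$
By the lemma of Sauer (1972), a family that shatters no set of more than $v$ points has at most $(e|\Gamma|/v)^v$ members. For $v=|\Gamma|/64=qr/16$ this is less than $2^{|\Gamma|/8}$. ■

**Proof of Theorem 9:** The upper bound is Theorem 7(ii) for $\varphi=\max$.

For the lower bound let $r=\lfloor k/3\rfloor$. If $r<2^{12}$, the $d$ mistakes that are needed for a single linear function suffice. Otherwise, map $(i,j)\in\Gamma$ to $\xi=(1,j,ij,i,i^2)\in\mathbb R^5$. For real $a,b$, the expression
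$$\lambda_{a,b}=j^2-(j-ai-b)^2=2(ai+b)j-(ai+b)^2$$
is a homogeneous linear function of $\xi$. Given $r$ lines with integer coefficients, take their functions $\lambda_{a,b}$ together with the $2r$ functions $\lambda_{0,b}$ for $b=\frac32,\frac72,\dots,4r-\frac12$. The maximum of these $3r\le k$ functions is $j^2$ if $(i,j)$ lies on one of the given lines, and $j^2-\frac14$ otherwise. By Lemma 4, there are $qr/16$ points at which these two values can be chosen independently.

Place $B=\lfloor(d+1)/5\rfloor$ copies of this construction in disjoint coordinate blocks of $\mathbb R^{5B}$, padding the points with zeros. Let the $p$-th piece of the target be the sum of the $p$-th pieces of all blocks. The blocks are then independent. All points lie in the hyperplane where the first coordinates of the blocks sum to 1, and this hyperplane has dimension $5B-1\le d$. The adversary forces $Bqr/16=\Omega(kd\log k)$ mistakes. ■

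### 5.2. A polynomial time algorithm in fixed dimension

**THEOREM 10** *The class $\mathcal L(d)_k^{\max}$ can be learned with $O(kd\log 2kd)$ mistakes, using $(2kd)^{O(d)}$ arithmetic operations and comparisons for each update and each evaluation of the hypothesis.*

**The algorithm.** We use promotions and demotions as in Winnow (Littlestone, 1988). Put $\kappa=k(d+2)$ and $M=\kappa^3$. A *flat* is a set $G$ of counterexamples whose arguments are affinely independent. It defines a linear function $\ell_G$ on the affine hull $\operatorname{dom}G$ of these arguments.

The algorithm keeps a list of weighted flats, beginning with the empty flat of weight 1. Let $s(x,y)$ be the total weight of the flats with $x\in\operatorname{dom}G$ and $\ell_G(x)=y$. The hypothesis at $x$ is the largest $y$ with $s(x,y)\ge1$, or 0 if there is none. A counterexample $\langle x,y\rangle$ is handled as follows.

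- *Demotion.* If $s(x,y')\ge1$ for some $y'>y$, delete all flats with $x\in\operatorname{dom}G$ and $\ell_G(x)>y$.
- *Promotion.* Otherwise $s(x,y)<1$, since the hypothesis was wrong. Double the weights of the flats counted in $s(x,y)$. For each flat $G$ with $x\notin\operatorname{dom}G$, add the flat $G\cup\{\langle x,y\rangle\}$ with $1/M$ times the weight of $G$.

**Proof of Theorem 10:** Let $T=\max_jf_j$. For each $j$ we follow a flat $G_j$ that lies on the graph of $f_j$, beginning with the empty flat. It is never deleted, because $f_j\le T$. Charge each promotion to some $j$ with $f_j(x)=y$. If $x\notin\operatorname{dom}G_j$, replace $G_j$ by its new extension. This happens at most $d+1$ times. Otherwise $G_j$ has weight less than 1 and is doubled. Just before the $n$-th such doubling its weight is at least $2^{n-1}M^{-(d+1)}$, so $n\le1+(d+1)\log M$. The number $P$ of promotions therefore satisfies
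$$P\le\kappa(1+\log M)\le M,$$
where the second inequality uses $\kappa\ge3$.

A promotion raises the total weight from $w$ to at most $(1+1/M)w+1$. Hence the total weight never exceeds $e(P+1)$, and all promotions together add at most $P+e(P+1)$. Each demotion removes weight at least 1. So there are $O(\kappa\log\kappa)$ counterexamples in all. The list holds at most $(P+1)^{d+1}$ flats, which gives the time bound. ■

**Remark.** On the Boolean cube, a DNF formula with $k$ terms is the maximum of 0 and $k$ linear functions. An algorithm whose running time and mistake bound are polynomial in both $k$ and $d$ would therefore learn DNF efficiently. This is impossible under the complexity assumption of Daniely and Shalev-Shwartz (2016).

## 6. Conclusion

We have shown that the number of mistakes needed to learn a convex piecewise linear function is controlled by the cost of evaluating it, however many pieces it has. The resulting bounds for programs, ReLU networks and linear programs are optimal in order, and they hold for arbitrary real parameters and inputs. Section 4 explains the role of convexity. A single piecewise linear combination of linear functions is learnable exactly when it has no step. For sums and for sign-constrained architectures, this leaves only the convex and the concave case.

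Our bounds rely on exact labels and on arbitrary hypotheses. We do not know whether Theorem 3 remains true when the hypotheses must be convex. For $d=2$ and $d=3$, the order of $\text{LC-ARB}(\mathcal L(d)_k^{\max})$ lies between $k$ and $k\log k$ and remains open.
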